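\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\wh}{\widehat}
\newcommand{\hS}{\widehat{\mathcal{S}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\skp}[2]{\langle #1,#2\rangle_{\sH_2}}

\title{Bilinear Systems with Quadratic Outputs:\\
When $\sH_2$ Optimal Reduced Models Retain Nothing}
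\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recent $\sH_2$ theory for bilinear systems with quadratic outputs (BQO)
constructs optimal reduced models under invertibility assumptions. We show that
these assumptions can fail completely. For every $r$, we give a single-input
single-output system of order at most $(r+1)2^r$, with arbitrarily weak bilinear
coupling, that is orthogonal to every model with at most $r$ poles, and hence to
every model of order $r$. Its optimal model of order $r$ is zero, and the
two-sided iteration breaks down in its first step for every initialization.
Conversely, a nonzero BQO system that is orthogonal to all models with at most
$r$ poles, of whatever order, has order at least $2^r$. If only orthogonality to
models of order $r$ is required, then $(r+1)2^r$ is the exact minimum among
systems with linear output and a nonzero Volterra kernel of degree $r+1$.
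Finally, for a generic BQO system of order $n\ge2$, the relative error of the
best model of order $n-1$ tends to one as the input scaling approaches the value
at which the Gramian ceases to exist.
\end{abstract}

\noindent\textbf{Key words.} $\sH_2$ model reduction, bilinear systems, quadratic
outputs, lower bounds, polynomial identities

\smallskip
\noindent\textbf{MSC codes.} 93A15, 93B11, 93C10, 68Q17

\section{Introduction}\label{sec:intro}

A bilinear system with quadratic outputs (BQO system) of order $n$, with $m$
inputs and $p$ outputs, is given by
\begin{subequations}\label{eq:BQO}
\begin{align}
 \dot x(t)&=Ax(t)+\sum_{k=1}^m N_kx(t)u_k(t)+Bu(t),\qquad x(0)=0,\\
 y_j(t)&=c_j^Tx(t)+x(t)^TM_jx(t),\qquad j=1,\dots,p.
\end{align}
\end{subequations}
All matrices are real, $A$ is stable, the $M_j$ are symmetric, and $c_j^T$ is
the $j$th row of $C\in\R^{p\times n}$. We abbreviate \eqref{eq:BQO} as
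$\sS=(A,B,C,\sN,\sM)$, where $\sN=[N_1\,\dots\,N_m]$ and
$\sM=[M_1\,\dots\,M_p]$. Bilinear systems are the case $\sM=0$, and linear
quadratic output (LQO) systems are the case $\sN=0$. A \emph{model} $\hS$ is a
second BQO system with the same $m$ and $p$, whose data we mark with hats.

Optimal reduction in the $\sH_2$ norm is well developed for linear \cite{GAB08},
bilinear \cite{ZL02,BB12,FG15}, and LQO systems \cite{RPGG24}. Fa\ss bender,
Gugercin, and Peters \cite{FGP26} extended it to BQO systems, and they treat
truncated Volterra series in \cite{FGP26b}. They prove that a locally optimal
model of order $r$ is a Petrov--Galerkin projection of $\sS$, provided that two
$r\times r$ matrices $\wh P$ and $\Psi$ are invertible. Their algorithm,
BQO-TSIA, inverts a further $r\times r$ matrix in each step.

Two improvements of this theory would be natural. The first is to show that,
unless $\sS$ can be matched exactly, these inverses exist for at least one
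optimal model and one initialization. The second is to bound the optimal squared
relative error
\begin{equation}\label{eq:eta}
 \eta_r(\sS):=\inf_{\hS\text{ of order}\,\le r}
 \frac{\norm{\sS-\hS}_{\sH_2}^2}{\norm{\sS}_{\sH_2}^2}
\end{equation}
away from one in terms of $n$ and $r$. Nonzero linear systems always have
$\eta_1<1$, and nonzero LQO systems have $\eta_2<1$; see Lemma~\ref{lem:chain}.
We show that neither improvement is possible for BQO systems, and we study how
large a system must be for the reduction to fail completely.

The closest earlier work comes from other fields. Navascu\'es and V\'ertesi
\cite{NV18} identify the vectors orthogonal to all homogeneous matrix product
states of a given bond dimension with the polynomial identities of matrices, an
observation that they also credit to Werner. They use it to produce plateaus in
variational energies. Our example carries this idea over to \eqref{eq:BQO}. It is
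a continuous-time version of the classical identity
$\sum_\pi\sgn(\pi)X^{\pi(0)}YX^{\pi(1)}\cdots YX^{\pi(r)}=0$ for $r\times r$
matrices.

The converse needs a different argument. It concerns functions of $d$ variables
that vanish whenever their arguments take at most $r$ distinct values. For
$d=r+1$, the polynomials with this property are the multiples of the Vandermonde
determinant, and Forbes, Shpilka, Tzameret, and Wigderson \cite{FSTW21} proved
that these require read-once oblivious branching programs of exponential width.
For larger $d$, they are sums of multiples of many different Vandermonde
determinants \cite{Lov94}, and cancellation might lead to small realizations. We
exclude this for every $d$.

We say that a model has \emph{at most $r$ poles} if the minimal polynomial of
$\wh A$ has degree at most $r$. This includes all models of order at most $r$.
Our results are as follows.
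\begin{itemize}
\item For every $r$, there is a nonzero system of order at most $(r+1)2^r$ that
satisfies the stability and coupling hypotheses of \cite{FGP26} and is orthogonal
to all models with at most $r$ poles (Theorem~\ref{thm:example}).
\item For this system, $\wh P$ and $\Psi$ are never both invertible at a
stationary model of order $r$, and BQO-TSIA cannot take a single step. Adding it
to another system does not change the iterates (Theorem~\ref{thm:tsia}).
\item Every nonzero BQO system that is orthogonal to all models with at most $r$
poles has order at least $2^r$, so the example is optimal up to a factor $r+1$
(Corollary~\ref{cor:poles}).
\item Under the weaker condition $\eta_r(\sS)=1$, the least order is exactly
$(r+1)2^r$ among bilinear systems with a nonzero kernel of degree $r+1$
(Theorem~\ref{thm:order}).
\item For generic systems, $\eta_{n-1}$ tends to one as the input scaling
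approaches the threshold for the existence of the Gramian, and we determine the
rate (Theorem~\ref{thm:generic}).
\end{itemize}
We do not prove an exponential lower bound for \emph{all} systems with
$\eta_r(\sS)=1$. That question is closely related to the conjecture of Bogdanov
and Wee \cite{BW05} that every matrix identity needs a branching program of
exponential size.

Section~\ref{sec:prelim} collects notation and the results that we use from
\cite{FGP26}. Section~\ref{sec:example} presents the example and its
consequences. The lower bounds are proved in Section~\ref{sec:lower}, and generic
systems are treated in Section~\ref{sec:generic}.

\section{Preliminaries}\label{sec:prelim}

We write $[q]=\{1,\dots,q\}$, $b_k$ for the $k$th column of $B$, and $e_k$ for a
unit coordinate vector. Inequalities between symmetric matrices refer to the
semidefinite order. Let $\Omega=[m]\times[0,\infty)$ carry the product of counting
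and Lebesgue measure. For $\omega=((k_1,t_1),\dots,(k_i,t_i))\in\Omega^i$, put
\begin{equation}\label{eq:g}
 g(\omega):=e^{At_i}N_{k_i}\cdots e^{At_2}N_{k_2}e^{At_1}b_{k_1},\qquad
 P_i:=\int_{\Omega^i}gg^T\,d\omega .
\end{equation}
Unless stated otherwise, systems and models are assumed to have a convergent
Gramian $P=\sum_{i\ge1}P_i$. The entries of $g$ then belong to
$\sF:=\bigoplus_{i\ge1}L^2(\Omega^i)$. A sufficient condition, used throughout
\cite{FGP26}, is that
\begin{equation}\label{eq:adm}
 \norm{e^{At}}\le\beta e^{-\alpha t}\quad(t\ge0),\qquad
 \max\bigl\{\norm{\sN}^2,\norm{[N_1^T\,\dots\,N_m^T]}^2\bigr\}<2\alpha/\beta^2
\end{equation}
for some $\alpha,\beta>0$. We call such systems \emph{admissible}. They form an
open set, since $\norm{e^{(A+E)t}}\le\beta e^{-(\alpha-\beta\norm{E})t}$.

The Volterra kernels of $\sS$ are $c_j^Tg(\omega)$, in $\sF$, and
$g(\omega)^TM_jg(\omega')$, in $\sF\otimes\sF$. The $\sH_2$ inner product of
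\cite[Definition~4.1]{FGP26} is the sum of the inner products of corresponding
kernels. Hence
\begin{equation}\label{eq:ip}
 \skp{\sS}{\hS}=\tr(CX\wh C^T)+\sum_{j=1}^p\tr(X^TM_jX\wh M_j),\qquad
 X:=\sum_{i\ge1}\int_{\Omega^i}g\,\wh g^{\,T}d\omega .
\end{equation}
We call $\sS$ \emph{nonzero} if $\norm{\sS}_{\sH_2}>0$. Since the output of a
model can be multiplied by any real number, $\eta_r(\sS)=1$ holds if and only if
$\sS$ is orthogonal to all models of order at most $r$.

For admissible $\sS$ and $\hS$, the equations
\begin{subequations}\label{eq:sylv}
\begin{align}
 AX+X\wh A^T+\sum_kN_kX\wh N_k^T+B\wh B^T&=0,\label{eq:sylvX}\\
 A^T\Pi+\Pi\wh A+\sum_kN_k^T\Pi\wh N_k+2\sum_jM_jX\wh M_j+C^T\wh C&=0
 \label{eq:sylvPi}
\end{align}
\end{subequations}
are uniquely solvable, and $X$ is the matrix in \eqref{eq:ip}
\cite[Theorem~3.4]{FGP26}. Let $\Psi$ denote the matrix $\Pi$ obtained when $\sS$
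is replaced by $\hS$. The first-order optimality conditions
\cite[Theorem~5.1]{FGP26} include
\begin{equation}\label{eq:opt}
 \Psi\wh P=\Pi^TX,\qquad \wh C\wh P=CX,\qquad \wh P\wh M_j\wh P=X^TM_jX,
\end{equation}
and \cite[Theorem~5.2]{FGP26} constructs the optimal model from $X\wh P^{-1}$ and
$\Pi\Psi^{-1}$. Up to a change of reduced coordinates, a step of BQO-TSIA
\cite[Algorithm~5.1]{FGP26} at order $r$ is the update
\begin{equation}\label{eq:step}
 (\wh A,\wh N_k,\wh B)\leftarrow(\Pi^TX)^{-1}(\Pi^TAX,\,\Pi^TN_kX,\,\Pi^TB),\qquad
 (\wh C,\wh M_j)\leftarrow(CX,\,X^TM_jX).
\end{equation}
Its stopping criterion monitors $\tau=\norm{\hS}_{\sH_2}^2-2\skp{\sS}{\hS}$.

We also need the Laplace transforms of the kernels. With $R(s)=(sI-A)^{-1}$ and
$\mathbf k\in[m]^i$, let
\[
 G_{\mathbf k}(\mathbf s):=R(s_i)N_{k_i}\cdots R(s_2)N_{k_2}R(s_1)b_{k_1}.
\]
The \emph{transfer functions} of $\sS$ are the scalar rational functions
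$c_j^TG_{\mathbf k}(\mathbf s)$ (\emph{linear type}) and
$G_{\mathbf k}(\mathbf s)^TM_jG_{\mathbf k'}(\mathbf s')$ (\emph{quadratic
type}). The \emph{degree} of a transfer function, or of the corresponding part of
a kernel, is its number of variables. A system is nonzero exactly if one of its
transfer functions is nonzero.

\begin{lemma}\label{lem:chain}
Let $H$ be a transfer function of $\sS$ of degree $d$, and let
$z\in(0,\infty)^d$. Then $H(z)=\skp{\sS}{\hS}$ for an admissible model $\hS$ of
order $d$ with $\wh A=-\diag(z)$.
\end{lemma}
\begin{proof}
For the chain $\dot{\wh x}_1=-s_1\wh x_1+u_{k_1}$,
$\dot{\wh x}_l=-s_l\wh x_l+\wh x_{l-1}u_{k_l}$, $l=2,\dots,i$, the last column of
$X$ is $G_{\mathbf k}(\mathbf s)$. For the linear type, let $\wh y_j$ be the last
state of this chain. For the quadratic type, let $\wh y_j$ be the product of the
last states of two such chains. Set the other outputs to zero and apply
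\eqref{eq:ip}. Rescaling the $l$th state of each chain by $\varepsilon^l$
preserves the kernels and multiplies $\wh\sN$ by $\varepsilon$. This gives
\eqref{eq:adm} for small $\varepsilon>0$.
\end{proof}

\section{Systems whose optimal reduced model is zero}\label{sec:example}

In this section, we realize a determinant as a Volterra kernel. We then examine
the optimality conditions and the algorithm for the resulting system.

\subsection{The construction}

Fix $r\ge1$, put $d=r+1$, and choose an integer $a$ with $d/2<a\le d$. Choose
$\varepsilon>0$ and distinct $\lambda_1,\dots,\lambda_d\in[1,2)$. For disjoint
$I,J\subseteq[d]$, let $\sgn(I,J)=(-1)^{\#\{(i,j)\in I\times J\,:\,i>j\}}$. We use
one state $x_{I,l}$ for each $l\in I\subseteq[d]$ with $|I|\le a$, and we write
$\xi_I=\sum_{l\in I}x_{I,l}$ and $\xi_\emptyset=1$. The system $\sS_0$ is
\begin{subequations}\label{eq:ex}
\begin{align}
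 \dot x_{I,l}&=-\lambda_lx_{I,l}
 +\varepsilon\sgn(I\setminus\{l\},\{l\})\,\xi_{I\setminus\{l\}}\,u,
 \label{eq:exstate}\\
 y&=\varepsilon^{-d}\sum_{|I|=a}\sgn(I,[d]\setminus I)\,\xi_I\,\xi_{[d]\setminus I}.
\end{align}
\end{subequations}
Its order is
\begin{equation}\label{eq:order}
 n=\sum_{i=1}^ai\binom di=(r+1)\sum_{i=0}^{a-1}\binom ri .
\end{equation}
For $a=d$, the output is linear and $n=(r+1)2^r$. For $a<d$, the output is purely
quadratic. The choice $a=\lfloor d/2\rfloor+1$ gives $n=(1+o(1))(r+1)2^{r-1}$.
For example, it gives $n=9$ for $r=2$ and $n=32{,}630$ for $r=12$. The latter is
below the order $40{,}200$ of the first benchmark in \cite{FGP26}.

\begin{theorem}\label{thm:example}
The system $\sS_0$ is admissible for all sufficiently small $\varepsilon$. It is
nonzero, and so is its input-output map. It is orthogonal to every model with at
most $r$ poles. In particular, every model of order at most $r$ satisfies
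\[
 \norm{\sS_0-\hS}_{\sH_2}^2=\norm{\sS_0}_{\sH_2}^2+\norm{\hS}_{\sH_2}^2 .
\]
\end{theorem}
\begin{proof}
We may take $\alpha=\beta=1$ in \eqref{eq:adm}, and $\sN$ is proportional to
$\varepsilon$. This proves admissibility.

Let $D_I(t_1,\dots,t_{|I|})=\det[e^{-\lambda_lt_i}]_{i\le|I|,\,l\in I}$. By
induction on $|I|$ and expansion along the last row, the only Volterra kernel of
$\xi_I$ is $\varepsilon^{|I|}D_I$. Laplace expansion along the first $a$ rows gives
\[
 D:=D_{[d]}=\sum_{|I|=a}\sgn(I,[d]\setminus I)\,
 D_I(t_1,\dots,t_a)\,D_{[d]\setminus I}(t_{a+1},\dots,t_d).
\]
Thus, for $a=d$, the only kernel of $\sS_0$ is $D$. For $a<d$, the quadratic
kernel equals $D/2$ on $\Omega^a\times\Omega^{d-a}$, equals the mirror image of
this on $\Omega^{d-a}\times\Omega^a$, and vanishes elsewhere. As the $\lambda_l$
are distinct, $D\ne0$.

Let $\hS$ have at most $r$ poles. The entries of $e^{\wh At}$ span a space of
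functions of dimension at most $r$. Each kernel of $\hS$ of degree $d$ is a sum of
products $\varphi_1(t_1)\cdots\varphi_d(t_d)$ with all $\varphi_i$ in this space.
Since $d>r$, the $\varphi_i$ are linearly dependent, and therefore
\[
 \int_{[0,\infty)^d}D(t)\prod_{i=1}^d\varphi_i(t_i)\,dt
 =\det\Bigl[\int_0^\infty\varphi_i(t)e^{-\lambda_lt}\,dt\Bigr]_{i,l}=0 .
\]
This proves orthogonality.

It remains to check that the output is not identically zero. We multiply the
Volterra integrals for $\xi_I$ and $\xi_{[d]\setminus I}$ and sort the $d$ input
times. This yields
\[
 y(t)=\int_{0<T_1<\dots<T_d<t}h(T_2-T_1,\dots,t-T_d)\,u(T_1)\cdots u(T_d)\,dT .
\]
Here $h(t_1,\dots,t_d)$ is a sum of terms $\pm\exp(-\sum_i\mu_it_i)$, one for each
interleaving of the two factors and each term of $D$. If $T_1,\dots,T_i$ all
belong to the same factor, then $\mu_i$ is one of the $\lambda_l$, so $\mu_i<2$.
Otherwise it is a sum of two of them, so $\mu_i\ge2$. Consider
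\[
 \mu=(\lambda_1,\dots,\lambda_a,\ \lambda_a+\lambda_{a+1},\dots,\lambda_a+\lambda_d).
\]
In a term with this exponent, $T_1,\dots,T_a$ belong to one factor, which must be
$\xi_I$ because $a>d-a$. The term of $D$ can then be read off from $\mu$. Hence
$\mu$ occurs exactly once, and $h\ne0$. The input-output map determines the
triangular kernel $h$ \cite{Rugh81}, so this map is not zero.
\end{proof}

\begin{remark}
The orthogonality holds degree by degree. It therefore also holds for the
truncated norms of \cite{FGP26b}.
\end{remark}

\subsection{Consequences for the optimality conditions and BQO-TSIA}

We write $\sS_1+\theta\sS_0$ for the parallel connection with output
$y^{(1)}+\theta y^{(0)}$.

\begin{theorem}\label{thm:tsia}
Let $\sS_0=(A,B,C,\sN,\sM)$ be admissible with $\eta_r(\sS_0)=1$. For all reduced
matrices of order $r$ for which \eqref{eq:sylv} is uniquely solvable,
\begin{equation}\label{eq:zero}
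 \Pi^TX=\Pi^TAX=\Pi^TN_kX=X^TM_jX=0,\qquad \Pi^TB=0,\qquad CX=0 .
\end{equation}
This has the following consequences at order $r$.
\begin{enumerate}
\item[(a)] Every admissible model that satisfies \eqref{eq:opt} has
$\norm{\hS}_{\sH_2}=0$ and $\Psi\wh P=0$.
\item[(b)] The step \eqref{eq:step} is undefined for every initialization.
\item[(c)] For every admissible $\sS_1$ and every $\theta\in\R$, the systems
$\sS_1$ and $\sS_1+\theta\sS_0$ have the same locally optimal models and the same
function $\tau$. They also have the same update \eqref{eq:step} wherever
\eqref{eq:sylv} is uniquely solvable for both.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $J$ be the right-hand side of the first formula in \eqref{eq:ip}, with $X$
defined by \eqref{eq:sylvX}. It is a rational function of the reduced matrices.
It vanishes on the open set of admissible models, and hence identically.

We differentiate \eqref{eq:sylvX} and use that the linear operators in
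\eqref{eq:sylvX} and \eqref{eq:sylvPi} are adjoint to each other. This gives
\begin{align*}
 dJ={}&\tr(\Pi^TX\,d\wh A^T)+\sum_k\tr(\Pi^TN_kX\,d\wh N_k^T)+\tr(\Pi^TB\,d\wh B^T)\\
 &+\tr(CX\,d\wh C^T)+\sum_j\tr(X^TM_jX\,d\wh M_j).
\end{align*}
All five coefficients must vanish. For the last one, note that $X^TM_jX$ is
symmetric. Multiplying \eqref{eq:sylvX} by $\Pi^T$ then gives $\Pi^TAX=0$, which
completes \eqref{eq:zero}.

Part (a) follows from \eqref{eq:opt}, because
$\norm{\hS}_{\sH_2}^2=\tr(\wh C\wh P\wh C^T)+\sum_j\tr(\wh P\wh M_j\wh P\wh M_j)$.
Part (b) follows from $\Pi^TX=0$. Orthonormalizing $X$ and $\Pi$ does not help,
since their ranges are orthogonal.

For (c), the inner product with a model of order $r$ does not depend on $\theta$.
Neither does $\tau$, which differs from the squared error by a constant. The
solutions of \eqref{eq:sylv} for the parallel connection are obtained by stacking
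those for $\sS_1$ and $\theta\sS_0$. Each matrix in \eqref{eq:zero}, formed for the
parallel connection, is therefore a sum of two contributions, and the one from
$\theta\sS_0$ is zero.
\end{proof}

\begin{remark}
If $\sS_1$ has order $r_0<r$, then the optimal error for $\sS_1+\theta\sS_0$ equals
$|\theta|\,\norm{\sS_0}_{\sH_2}$ at every order from $r_0$ to $r$. The optimal
value of $\tau$ stagnates just as it does when the system has been recovered
exactly. Nevertheless, the relative error is close to one when $|\theta|$ is large.
\end{remark}

\section{Lower bounds on the order}\label{sec:lower}

We now ask whether the exponential order in \eqref{eq:order} is necessary. We
first treat orthogonality to all models with at most $r$ poles, and then
orthogonality to models of order $r$ alone.

\subsection{Models with at most $r$ poles}

The main step is combinatorial. Let $L$ be a set of words of equal length. We
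call a list of pairs of words $(v_1,w_1),(v_2,w_2),\dots$ \emph{triangular for
$L$} if the concatenations satisfy $v_iw_i\in L$ for all $i$, and $v_iw_j\notin L$
for all $i<j$. We call $|v_i|$ the \emph{cut} of the $i$th pair. The second
condition is automatic for pairs with different cuts, since $v_iw_j$ then has the
wrong length.

\begin{lemma}\label{lem:words}
Let $L\subseteq[q]^d$ be nonempty and invariant under all permutations of the
alphabet $[q]$. If every word of $L$ contains every letter, then $L$ has a
triangular list of length $2^q$.
\end{lemma}
\begin{proof}
We use induction on $q$. For $q=0$, the set $L$ consists of the empty word, and
one pair suffices.

Let $q\ge1$. Choose a shortest interval of positions $K=\{i_0,\dots,i_1\}$ in
which every word of $L$ contains the letter $q$. By invariance, every word of $L$
contains every letter in $K$. Put $K_1=K\setminus\{i_1\}$ and
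$K_2=K\setminus\{i_0\}$. For $e=1,2$, let $L_e$ consist of the restrictions to
$K_e$ of those words of $L$ that have no $q$ in $K_e$.

By the minimality of $K$, each $L_e$ is nonempty. It is invariant under
permutations of $[q-1]$. A word of $L$ with no $q$ in $K_e$ has $q$ at the one
remaining position of $K$, so it contains all other letters in $K_e$. The
induction hypothesis thus gives a triangular list of length $2^{q-1}$ for $L_e$.
Extend each of its pairs $(v,w)$ to a pair $(v'v,ww')$ with $v'vww'\in L$, where
$vw$ occupies the positions $K_e$. List the extended pairs from $L_1$ first and
those from $L_2$ second.

Take two pairs with the same cut $\nu$. Form the word whose first $\nu$ letters
come from the earlier pair and whose other letters come from the later pair.
Suppose first that both pairs stem from the same $L_e$. Then the restriction of
this word to $K_e$ has no $q$ and does not lie in $L_e$, so the word is not in
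$L$. Suppose next that the earlier pair stems from $L_1$ and the later one from
$L_2$. Then $i_0\le\nu<i_1$. The earlier pair has no $q$ at the positions
$i_0,\dots,\nu$, and the later pair has none at $\nu+1,\dots,i_1$. The word has no
$q$ in $K$, so again it is not in $L$.
\end{proof}

We turn such a list into a triangular submatrix of a Hankel matrix. This is the
usual rank method of realization theory and of \cite{Nis91}.

\begin{theorem}\label{thm:lower}
Let $\sS$ be a nonzero BQO system of order $n$, and let $H$ be a nonzero transfer
function of $\sS$ of least degree. Suppose that $H$ vanishes at every point whose
coordinates are positive and take at most $r$ distinct values. Then $n\ge2^r$. If
$H$ is of linear type, then
\begin{equation}\label{eq:rank}
 n\ge\rank[\,B\ \ \sN\,]\ge2^{r+1}-1 .
\end{equation}
\end{theorem}
\begin{proof}
Let $d$ be the degree of $H$, and denote its variables by $z_1,\dots,z_d$. For the
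linear type, take $z=(s_1,\dots,s_d)$. For the quadratic type, with
$\mathbf k\in[m]^a$, take $z=(s_1,\dots,s_a,s'_{d-a},\dots,s'_1)$.

Let $q$ be the least number of distinct coordinates of a positive point at which
$H\ne0$. Then $q\ge r+1$. We work over the field $\R(\sigma_1,\dots,\sigma_q)$ of
rational functions and define
\[
 L:=\{\chi\in[q]^d:\ H(\sigma_{\chi_1},\dots,\sigma_{\chi_d})\ne0\}.
\]
This set is nonempty and invariant under permutations of $[q]$. By the minimality
of $q$, each of its words contains every letter. Take a triangular list of length
$2^q$ from Lemma~\ref{lem:words}. Sort it by increasing cut $\nu_i$, keeping the
order among equal cuts, so that it remains triangular. By triangularity, at most
one pair has cut $0$ and at most one has cut $d$.

\emph{Linear type.} Write $H=c^TG_{\mathbf k}$. For $0\le\nu<d$, we have
$H=\psi^T\phi$ with
\[
 \phi=N_{k_{\nu+1}}R(z_\nu)\cdots R(z_1)b_{k_1},\qquad
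 \psi^T=c^TR(z_d)N_{k_d}\cdots R(z_{\nu+1}),
\]
where $\phi=b_{k_1}$ if $\nu=0$. For each pair with $\nu_i<d$, substitute the
frequencies prescribed by $v_i$ into $\phi$ and those prescribed by $w_i$ into
$\psi$. Call the results $\phi_i$ and $\psi_i$. Then $\psi_i^T\phi_i\ne0$.

Let $i<j$. If $\nu_i=\nu_j$, then $\psi_j^T\phi_i=0$, because $v_iw_j\notin L$. If
$\nu_i<\nu_j$, then $\psi_j^T\phi_i$ is a value of a transfer function of degree
$\nu_i+d-\nu_j<d$, so it is again zero. The matrix $[\psi_j^T\phi_i]$ is thus
triangular and nonsingular. Hence the $\phi_i$ are at least $2^q-1$ linearly
independent vectors in the column space of $[\,B\ \ \sN\,]$. Rank does not change
under field extension, so \eqref{eq:rank} follows.

\emph{Quadratic type.} If no pair has cut $a$, insert one by cutting any word of
$L$ there. For $1\le\nu\le a$, we have $H=\psi^T\phi$, where
$\phi=G_{(k_1,\dots,k_\nu)}(z_1,\dots,z_\nu)$ and the vector $\psi$ depends only on
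$z_{\nu+1},\dots,z_d$. As before, $\psi_j^T\phi_i=0$ for $i<j$. For equal cuts this
follows from triangularity. For unequal cuts the product is a value of a transfer
function of quadratic type and of degree less than $d$. Hence at most $n$ pairs
have a cut in $\{1,\dots,a\}$.

For $a\le\nu\le d-1$, we instead split off the vector
$G_{(k'_1,\dots,k'_{d-\nu})}(z_d,\dots,z_{\nu+1})$. The same argument shows that at
most $n$ pairs have a cut in $\{a,\dots,d-1\}$. At least $2^q-2$ pairs have a cut in
$\{1,\dots,d-1\}$, and at least one of them has been counted twice. Therefore
$2n\ge2^q-1$, which gives $n\ge2^{q-1}\ge2^r$.
\end{proof}

In other words, every nonzero BQO system of order $n$ has a transfer function that
is nonzero at a point with at most $1+\log_2n$ distinct frequencies. This holds
however high the degree of its first nonzero kernel may be.

\begin{corollary}\label{cor:poles}
Let $n(r)$ be the least order of a nonzero BQO system, with any numbers of inputs
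and outputs, that is orthogonal to all admissible models with at most $r$ poles.
Then
\[
 2^r\le n(r)\le(r+1)\sum_{i=0}^{\lceil r/2\rceil}\binom ri=(1+o(1))(r+1)2^{r-1}.
\]
Among such systems with $\sM=0$, the least value of $\rank[\,B\ \ \sN\,]$ is
exactly $2^{r+1}-1$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:chain}, such a system satisfies the hypothesis of
Theorem~\ref{thm:lower}, which gives the lower bounds. The upper bound on $n(r)$
follows from Theorem~\ref{thm:example}. For $a=d$, the bilinear term in
\eqref{eq:exstate} depends on $x$ only through the $2^d-2$ linear forms $\xi_I$
with $\emptyset\ne I\ne[d]$. Hence $\rank[\,B\ \ \sN\,]\le2^d-1$ for this system.
\end{proof}

\subsection{Models of order $r$}

A model of order $r$ uses the same coupling matrices at every stage. Its inner
product with $\sS$ is therefore a sum of many values of transfer functions. In the
following two cases, the individual values can be recovered from such sums.

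\begin{theorem}\label{thm:order}
Let $\sS$ be a nonzero system of order $n$ with $\sM=0$ and $\eta_r(\sS)=1$. Then
all its transfer functions of degree at most $r$ vanish.
\begin{enumerate}
\item[(a)] If some transfer function of degree $r+1$ is nonzero, then
$n\ge(r+1)2^r$.
\item[(b)] If $\sS$ is a cascade with one input per stage, meaning that
$CG_{\mathbf k}=0$ unless $\mathbf k=(1,2,\dots,m)$, then $n\ge2^{r+1}-1$.
\end{enumerate}
Both classes contain admissible systems of order $(r+1)2^r$.
\end{theorem}
\begin{proof}
The first assertion follows from Lemma~\ref{lem:chain}. For the last one, take
\eqref{eq:ex} with $a=d$. For (b), replace $u$ by $u_{|I|}$ in \eqref{eq:exstate},
which does not affect the proof of orthogonality.

Let $H=c_j^TG_{\mathbf k}$ be nonzero and of least degree $d$. For $\chi\in[r]^d$
and $\sigma\in(0,\infty)^r$, consider the model of order $r$ with $\wh\sM=0$ and
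\[
 \wh A=-\diag(\sigma),\quad \wh B=e_{\chi_1}e_{k_1}^T,\quad
 \wh N_k=\sum_{i\ge2:\ k_i=k}\theta_ie_{\chi_i}e_{\chi_{i-1}}^T,\quad
 \wh C=e_je_{\chi_d}^T .
\]
For small $\theta_2,\dots,\theta_d$, it is admissible, and $\skp{\sS}{\hS}$ is a
convergent power series in the $\theta_i$ that vanishes identically. Draw an arrow
from $\chi_{i-1}$ to $\chi_i$ for $i=2,\dots,d$. The coefficient of
$\theta_2\cdots\theta_d$ is a sum over the walks from $\chi_1$ to $\chi_d$ that use
each arrow once. Each walk contributes the transfer function for its sequence of
inputs, evaluated at its sequence of frequencies. The walk in the original order
contributes $H(\sigma_{\chi_1},\dots,\sigma_{\chi_d})$.

In case (b), all other walks permute the inputs and contribute zero. Hence $H$
vanishes at all positive points with at most $r$ distinct coordinates, and
Theorem~\ref{thm:lower} applies.

In case (a), we have $d=r+1$, and we take $\chi$ surjective. The arrows then form a
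path with one cycle attached at a single vertex, so the original order is the only
walk. Thus $H$ vanishes whenever two of its arguments coincide.

Choose distinct $\sigma_1,\dots,\sigma_r>0$ such that none of the functions
$s\mapsto H(\sigma_I,s,\sigma_{[r]\setminus I})$, $I\subseteq[r]$, is identically
zero. Here $\sigma_I$ lists the $\sigma_i$ with $i\in I$ in the order of their
indices. A generic choice has this property. Splitting the product that defines $H$
at the factor $R(s)$, write
\[
 H(\sigma_I,s,\sigma_{[r]\setminus I})=\psi_I^TR(s)\phi_I,\qquad
 F(s):=\bigl[\psi_J^TR(s)\phi_I\bigr]_{J,I\subseteq[r]} .
\]
If $|I|<|J|$, the entry of $F$ comes from a transfer function of degree at most
$r$ and vanishes. If $|I|=|J|$ and $I\ne J$, it equals
$H(\sigma_I,s,\sigma_{[r]\setminus J})$, which has a repeated argument and also
vanishes. Hence $F$ is triangular when the subsets are ordered by size. Each of its
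$2^r$ diagonal entries is nonzero, is strictly proper, and vanishes at
$\sigma_1,\dots,\sigma_r$.

By the Schur complement formula, $\det(sI-A)\det F(s)$ is a polynomial. It is
nonzero, has degree at most $n-2^r$, and has at least $r2^r$ zeros counted with
multiplicity. Therefore $n\ge(r+1)2^r$.
\end{proof}

\begin{remark}
Part (a) also gives an exponential bound for quadratic outputs. Suppose that
$r\ge2$, that $\eta_r(\sS)=1$, and that $G_{\mathbf k}^TM_jG_{\mathbf k'}$ is nonzero
of degree $r+1$, where $\mathbf k$ has length $a\ge(r+1)/2$. Fix a positive
$\mathbf s'$ such that $c=M_jG_{\mathbf k'}(\mathbf s')$ satisfies
$c^TG_{\mathbf k}\ne0$. Multiplying the output of a bilinear model of order $a-1$ by
the last state of the chain for $(\mathbf k',\mathbf s')$ gives a BQO model of order
$r$. By \eqref{eq:ip}, the bilinear system $(A,B,c^T,\sN,0)$ therefore has
$\eta_{a-1}=1$, and so $n\ge a2^{a-1}$.
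\end{remark}

\section{Generic systems near the scaling threshold}\label{sec:generic}

Exact orthogonality is a special property. In this section, we show that
approximate orthogonality is generic and already occurs at order $n-1$.

The experiments in \cite{FGP26} rescale the input so that the Gramians exist.
Rescaling replaces given data, whose Gramian need not exist, by
$\sS_\gamma=(A,\gamma B,C,\gamma\sN,\sM)$ with $\gamma>0$. On symmetric matrices,
define
\[
 \sT(Y):=\sum_{k=1}^m\int_0^\infty e^{At}N_kYN_k^Te^{A^Tt}\,dt ,
\]
so that $P_{i+1}=\sT(P_i)$. We first bound the error from below by means of a
matrix inequality with a rank constraint. Constraints of this kind are familiar
from linear model reduction \cite{Gri97}.

\begin{lemma}\label{lem:E}
For every BQO system $\sS$ and every model $\hS$ of order at most $r$, there is a
matrix $E\ge0$ with $\rank E\le r$ and $E\le P_1+\sT(E)$ such that
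\[
 \norm{\sS-\hS}_{\sH_2}^2\ge\norm{\sS}_{\sH_2}^2-\tr(CEC^T)-\sum_{j=1}^p\tr(EM_jEM_j).
\]
\end{lemma}
\begin{proof}
Let $U\subseteq\sF$ be the span of the entries of $\wh g$. Let $g_U$ be the
entrywise orthogonal projection of $g$ onto $U$, and let $E$ be the Gram matrix of
the entries of $g_U$. Then $\rank E\le\dim U\le r$.

The kernels of $\hS$ lie in $U$ and $U\otimes U$. The projections of the kernels of
$\sS$ onto these spaces are $c_j^Tg_U(\omega)$ and $g_U(\omega)^TM_jg_U(\omega')$.
Their squared norms are $c_j^TEc_j$ and $\tr(EM_jEM_j)$, which proves the error
bound.

Splitting off the last pair $(k,t)$ identifies $\sF$ with
$L^2(\Omega)\oplus(\sF\otimes L^2(\Omega))$. By \eqref{eq:g} for $\hS$, the space
$U$ is contained in $U'=L^2(\Omega)\oplus(U\otimes L^2(\Omega))$. The projection of
$g$ onto $U'$ is $(e^{At}b_k,\ e^{At}N_kg_U(\omega))$, and its Gram matrix is
$P_1+\sT(E)$. Since $U\subseteq U'$, this matrix dominates $E$.
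\end{proof}

We assume that, for some $\ell\ge1$,
\begin{equation}\label{eq:span}
 \text{the matrices }\Gamma(\omega):=e^{At_\ell}N_{k_\ell}\cdots e^{At_1}N_{k_1},\quad
 \omega\in\Omega^\ell,\quad\text{span }\R^{n\times n}.
\end{equation}
This holds with $\ell=2$ if $A$ has distinct eigenvalues and, in a complex
eigenbasis of $A$, the matrix $N_1$ is invertible and has no zero entry. Indeed, the
complex span then contains $e_ie_i^TN_1e_je_j^TN_1=(N_1)_{ij}\,e_ie_j^TN_1$ for all
$i,j$. Thus \eqref{eq:span} is generic, even for $m=1$.

For matrix product states, \eqref{eq:span} is called injectivity, and two fixed
inequivalent injective states are known to become orthogonal as their length grows
\cite{CPSV21}. Here we need a bound that is uniform over all models of lower order.

\begin{theorem}\label{thm:generic}
Let $n\ge2$, let $A$ be stable, let $B\ne0$ and $(C,\sM)\ne0$, and assume
\eqref{eq:span}. Then the spectral radius $\rho$ of $\sT$ is positive, and the
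Gramian of $\sS_\gamma$ exists exactly for $\gamma<\gamma_*:=\rho^{-1/2}$. Put
$\kappa=2$ if $\sM\ne0$, and $\kappa=1$ otherwise. Then
\[
 1-\eta_{n-1}(\sS_\gamma)=O\bigl((\gamma_*-\gamma)^\kappa\bigr)
 \qquad\text{as }\gamma\uparrow\gamma_* .
\]
If also $Ce^{At}B\not\equiv0$, then
$1-\eta_r(\sS_\gamma)=\Theta((\gamma_*-\gamma)^\kappa)$ for all $1\le r<n$. The
implied constants depend on the system.
\end{theorem}
\begin{proof}
By \eqref{eq:span}, the $n^2$ entries of $\Gamma$ are linearly independent in
$L^2(\Omega^\ell)$. Hence there is $\delta>0$ with
$\int(v^T\Gamma w)^2d\omega\ge\delta\norm{v}^2\norm{w}^2$ for all $v,w\in\R^n$. With
$\sT^*$ denoting the adjoint of $\sT$, this gives
\begin{equation}\label{eq:mix}
 \sT^\ell(Y)\ge\delta\tr(Y)I,\qquad(\sT^*)^\ell(Y)\ge\delta\tr(Y)I
 \qquad\text{for all }Y\ge0 .
\end{equation}
A linear map that preserves a proper cone has an eigenvector in that cone for its
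spectral radius \cite[Chapter~1]{BP94}. Thus $\sT^*(Z)=\rho Z$ for some nonzero
$Z\ge0$. By \eqref{eq:mix}, we have $\rho>0$ and $Z>0$, and we normalize $Z\ge I$.
After multiplying $B$ and $\sN$ by $\gamma_*$ and adjusting $\delta$, we may assume
$\rho=\gamma_*=1$.

Now $\tr(ZP_i)=\tr(ZP_1)>0$ for all $i$. So the $P_i$ are bounded above, and by
\eqref{eq:mix} they are bounded below by a positive multiple of $I$ for $i>\ell$.
The Gramian $\sum_i\gamma^{2i}P_i$ of $\sS_\gamma$ therefore exists exactly for
$\gamma<1$. For $1/2\le\gamma<1$, it lies between two fixed positive multiples of
$(1-\gamma)^{-1}I$. By \eqref{eq:ip},
\begin{equation}\label{eq:growth}
 \norm{\sS_\gamma}_{\sH_2}^2=\Theta\bigl((1-\gamma)^{-\kappa}\bigr).
\end{equation}

Let $\hS$ have order less than $n$, and take $E$ from Lemma~\ref{lem:E} applied to
$\sS_\gamma$. Then $E\le\gamma^2(P_1+\sT(E))\le P_1+\sT(E)$. Iterating this
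inequality gives
\[
 \Delta:=P_1+\dots+P_\ell+\sT^\ell(E)-E\ge0 .
\]
Since $\rank E<n$, there is a unit vector $v$ with $Ev=0$. By \eqref{eq:mix} and
$\sT^*(Z)=Z$,
\[
 \delta\tr(E)\le v^T\Delta v\le\tr(Z\Delta)=\ell\tr(ZP_1).
\]
Thus $E$ is bounded independently of $\gamma$ and $\hS$. By Lemma~\ref{lem:E}, the
difference $\norm{\sS_\gamma}_{\sH_2}^2-\norm{\sS_\gamma-\hS}_{\sH_2}^2$ is bounded
above by a constant. Dividing by \eqref{eq:growth} gives the upper bound.

If $Ce^{At}B\not\equiv0$, Lemma~\ref{lem:chain} provides a fixed linear model of
order one whose inner product with $\sS_\gamma$ is a nonzero constant times
$\gamma$. A suitable multiple of this model lowers the squared error by a fixed
positive amount for $1/2\le\gamma<1$. With \eqref{eq:growth}, this gives the lower
bound.
\end{proof}

The sufficient condition \eqref{eq:adm} may fail before $\gamma$ reaches
$\gamma_*$. The next result shows that imposing it does not change the conclusion.

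\begin{corollary}\label{cor:sup}
For every $n\ge3$, the supremum of $\eta_{n-1}(\sS)$ over the nonzero admissible
single-input systems of order $n$ with output $y=x^Tx$ equals one.
\end{corollary}
\begin{proof}
Let $A=-\frac12I+J$, where $J$ is real and skew-symmetric with distinct
eigenvalues. Choose an orthonormal complex eigenbasis of $J$ that is closed under
conjugation. The sum of its vectors divided by $\sqrt n$ is a real unit vector $v$.
Put $N_1=I-2vv^T$ and $B=v$. In the eigenbasis, the entries of $N_1$ are $1-2/n$ and
$-2/n$. They are nonzero, so \eqref{eq:span} holds.

Since $N_1$ and $e^{Jt}$ are orthogonal, we have $\sT(I)=I$, and hence
$\gamma_*=1$. Moreover, $\sS_\gamma$ satisfies \eqref{eq:adm} with $\alpha=1/2$ and
$\beta=1$ for every $\gamma<1$. The claim follows from Theorem~\ref{thm:generic}.
\end{proof}

\section{Conclusion}

An $\sH_2$ optimal reduced model of a BQO system can be zero, however weak the
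bilinear coupling is. In that case, the projection formula and the iteration of
\cite{FGP26} are both undefined. The least order of a nonzero system that is
orthogonal to all models with at most $r$ poles lies between $2^r$ and $(r+1)2^r$.
For generic systems near the scaling threshold, the removal of a single state
already causes a relative error close to one. Any nontrivial a priori bound on the
relative error must therefore use more than $n$, $r$, and admissibility. We leave
open the factor of order $r$ in Corollary~\ref{cor:poles}, and whether
$\eta_r(\sS)=1$ forces exponential order without the additional assumptions of
Theorem~\ref{thm:order}.

\end{document}
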